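\documentclass[reqno]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\BR}{{\mathbb R}}
\newcommand{\BZ}{{\mathbb Z}}
\newcommand{\RP}{{\mathbb{RP}}}
\newcommand{\CP}{{\mathbb{CP}}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\PRO}{\mathcal{PRO}}
\newcommand{\wtilA}{\widetilde{A}}
\newcommand{\wtilB}{\widetilde{B}}
\newcommand{\Ga}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\inv}{\textup{inv}}
\newcommand{\Sq}{\operatorname{Sq}}
\newcommand{\rank}{\operatorname{rank}}
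\newcommand{\im}{\operatorname{Im}}
\newcommand{\kr}{\operatorname{Ker}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

\title[Continuous inversion of positive real odd functions]{The number of states in continuous inversion formulas for positive real odd matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ter Horst and Naud\'e showed how to turn a minimal realization of an invertible $m\times m$ positive real odd function into a minimal realization of its inverse. If the function has McMillan degree $N$ and a zero of multiplicity $m_3$ at infinity, their formula compresses $N$ states to $N-m_3$ by an isometry that has to be chosen. We determine when some formula for a minimal realization of the inverse is continuous in the given matrices, the structure at infinity being fixed. This happens precisely if $m=1$, or $m_3=0$, or $N-m_3\leq 1$, or $m_3=1$ and $N\in\{4,8\}$. Moreover, for $m\geq 2$ and $0<m_3<N/2$ a continuous formula cannot remove any of the $N$ states, unless $N\in\{4,8\}$, in which case it can remove exactly one. The lower bounds also hold for realizations without symmetry.
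\end{abstract}

\maketitle

\section{Introduction}

Lossless electrical networks have been studied through their impedances since the work of Foster \cite{F24}; see \cite{AV73} for the multi-port theory. With $m$ ports the impedances form the class $\PRO_m$ of positive real odd functions. These are the real rational $m\times m$ matrix functions $F$ with $F(z)+F(z)^*\geq0$ on the open right half plane and $F(-z)^T=-F(z)$. Equivalently, see \cite[Theorem 3.1]{tHN}, they are the functions
\begin{equation}\label{Real}
F(z)=zM+D+B^T(zI_n-A)^{-1}B
\end{equation}
with real matrices $M\geq0$, $D=-D^T$, $A=-A^T$ and $B$, the pair $(A,B)$ being controllable.

The admittance $F^{-1}$, if it exists, belongs to $\PRO_m$ as well. A main result of ter Horst and Naud\'e \cite[Theorems 5.5 and 5.6]{tHN} expresses a minimal realization of $F^{-1}$ in terms of $M,D,A,B$. Let $N=n+\rank M$ be the McMillan degree of $F$ and let $m_3$ be the multiplicity of its zero at infinity, so that $F$ has $k=N-m_3$ finite zeros. They first write down a skew-symmetric $N\times N$ matrix $\wtilA$ and an $N\times m_3$ matrix $\wtilB$. The state matrix of $F^{-1}$ is then $\Ga^T\wtilA\Ga$, where $\Ga$ is any isometry from $\BR^k$ onto $\kr\wtilB^T$. Once the ports have been grouped according to the behavior of $F$ at infinity, $\Ga$ is the only ingredient for which no closed expression is at hand.

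We ask whether this choice can be avoided, by an expression for $\Ga$ or by an altogether different formula, and if not, how many redundant states it costs to do without it. All we require of a formula is that it be continuous in $M,D,A,B$ while the grouping of the ports stays fixed. This covers every expression made of sums, products, inverses, positive square roots and Moore--Penrose inverses of constant rank. It leaves out procedures that branch, for instance by pivoting. Write $\kappa$ for the least number of states of a continuous formula. It is easy to see that $k\leq\kappa\leq N$. Our main result, Theorem \ref{T:Main}, shows that for $m\geq2$ and $0<m_3<N/2$
\begin{equation}\label{Intro}
\kappa=\begin{cases} N-1 & \mbox{if $N=4$ or $N=8$,}\\ N&\mbox{otherwise.}\end{cases}
\end{equation}
In this range, then, no part of the compression can be carried out continuously, except that the quaternions and the octonions each save one state. For $m_3\geq N/2$ we do not always obtain the exact value of $\kappa$, but our bounds decide in every case whether $\kappa=k$; see Corollary \ref{C:Minimal}. The lower bound is not a matter of exactness: by Theorem \ref{T:Robust}, a continuous formula with fewer states makes, for some $F$, an error in the Hankel matrix of $F^{-1}$ at least as large as the smallest nonzero singular value of that matrix.

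The closest result in system theory is the nonexistence of continuous canonical forms for multivariable systems, due to Hazewinkel and Kalman \cite{HK76,H77}; for lossless systems one accordingly works with overlapping local forms \cite{HOP06}. There a realization has to be produced from a transfer function. Here a realization is part of the input, and the state spaces $\kr\wtilB^T$ of the inverses form a stably trivial vector bundle. Its Stiefel--Whitney and Pontryagin classes vanish and give no bound on $\kappa$.

In topology, the closest results concern the bundle of orthogonal complements over a Stiefel manifold. The number of its independent sections is known from the work on vector fields on spheres and on vector products \cite{A62,J76,W63}; see \cite{S82} for the complete list in algebraic form. When $m_3<m$, Corollary \ref{C:Minimal} can also be derived from these results and the reduction in Section \ref{S:Lower}. For \eqref{Intro} we need instead the smallest trivial bundle that contains the state bundle, which we have not found in the literature. We use Steenrod squares on projective spaces of reflections, a method of Steenrod and Whitehead \cite{SW51}, and Adams' theorem \cite{A62} when $N$ is a power of two. For strictly proper $F$, that is $m_3=m$, there is a further difficulty. Controllability then restricts $\wtilB$, and for $m=1$ this restriction removes the obstruction completely. Lemma \ref{L:Homotopy} gives an explicit deformation of controllable pairs which shows that the obstruction survives for $m\geq2$.

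Section \ref{S:Pre} lists the known facts that we use. In Section \ref{S:Inverse} we state the main theorem and prove its upper bounds. Section \ref{S:Equi} contains the topological argument, and Section \ref{S:Lower} the lower bounds and an example.

\section{Preliminaries about controllable pairs and Stiefel manifolds}\label{S:Pre}

All matrices are real, and blocks of size zero are allowed. Let $\cC_{k,m}$ be the set of controllable pairs $(S,T)$ with $S=-S^T\in\BR^{k\times k}$ and $T\in\BR^{k\times m}$. For skew-symmetric $S$, controllability means that
\begin{equation}\label{Contr}
\mbox{$\kr T^T$ contains no nonzero $S$-invariant subspace.}
\end{equation}
In that case $(T^T,S)$ is observable, so the realization $T^T(zI_k-S)^{-1}T$ is minimal. The orthogonal group $O(k)$ acts on $\cC_{k,m}$ from the right by
\[
(S,T)\cdot g=(g^TSg,\,g^TT).
\]

The Stiefel manifold $V_{K,k}$ consists of the $X\in\BR^{K\times k}$ with $X^TX=I_k$, and $O(k)$ acts on it by right multiplication. Note that $V_{K,K}=O(K)$. We regard $O(k)$ as a subgroup of $O(K)$ via $g\mapsto\diag(g,I)$. For a line $\ell\in\RP^{K-1}$, let $\Pi_\ell$ be the orthogonal projection onto $\ell$ and $r_\ell=I-2\Pi_\ell\in O(K)$ the associated reflection.

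Cohomology is taken with coefficients in $\BZ/2$, and $t$ is the generator of $H^1(\RP^{K-1})$. There are classes $x_i\in H^i(V_{K,k})$ for $i\geq\max\{K-k,1\}$, equal to zero for $i\geq K$, with the following properties; see \cite{B53} and \cite[Chapter IV]{SE62}. On $O(K)$, the class $x_i$ is the cohomology suspension of the universal Stiefel--Whitney class $w_{i+1}$.
\begin{itemize}
\item[(S1)] The map $V_{K,k}\to V_{K,k'}$ that keeps the first $k'$ columns is injective in cohomology and pulls $x_i$ back to $x_i$. The inclusion $O(k)\subset O(K)$ pulls $x_i$ back to $x_i$.
\item[(S2)] The multiplication of $O(K)$ pulls $x_i$ back to $x_i\otimes1+1\otimes x_i$. The map $\RP^{K-1}\to O(K)$, $\ell\mapsto r_\ell$, pulls $x_i$ back to $t^i$.
\item[(S3)] $\Sq^jx_i=\binom ij x_{i+j}$, just as $\Sq^jt^i=\binom ij t^{i+j}$.
\item[(S4)] If $a=K-k\geq1$, then the products of distinct classes among $x_a,\ldots,x_{K-1}$ form a basis of $H^*(V_{K,k})$.
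\end{itemize}
By (S1) and (S2), the action $V_{K,k}\times O(k)\to V_{K,k}$ pulls $x_i$ back to $x_i\otimes1+1\otimes x_i$, since this can be checked on $O(K)\times O(k)$. Hence the pointwise product of continuous maps $f:Y\to V_{K,k}$ and $g:Y\to O(k)$ satisfies
\begin{equation}\label{Add}
(fg)^*x_i=f^*x_i+g^*x_i.
\end{equation}

Two more facts are needed only when $N$ is a power of two. Set $P_a^b=\RP^b/\RP^{a-1}$ for $1\leq a\leq b$, and write $t^a,\ldots,t^b$ for the basis of its reduced cohomology. The Radon--Hurwitz number of $N=2^{4\alpha+\beta}\gamma$, with $\gamma$ odd and $0\leq\beta\leq3$, is $\rho(N)=8\alpha+2^\beta$.
\begin{itemize}
\item[(S5)] For $1\leq a<K$, the space $P_a^{K-1}$ is a stable retract of $V_{K,K-a}$; see \cite{J76,M85}.
\item[(S6)] Let $1\leq a\leq N-2$. If the attaching map $S^{N-2}\to P_a^{N-2}$ of the top cell of $P_a^{N-1}$ is stably null-homotopic, then $N-a\leq\rho(N)$. This is the stable form of the theorem on vector fields on spheres; see \cite{A62,At61,J76}.
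\end{itemize}

\section{Continuous inversion formulas}\label{S:Inverse}

By a {\em type} we mean a tuple $(n;m_1,m_2,m_3)$ of nonnegative integers with $m_2$ even, $m_3\leq n+m_1$ and $m:=m_1+m_2+m_3\geq1$. We set
\[
N=n+m_1,\qquad k=N-m_3.
\]
Consider quadruples $\si=(M,D,A,B)$, with $A\in\BR^{n\times n}$ and $D$ skew-symmetric, that with respect to $\BR^m=\BR^{m_1}\oplus\BR^{m_2}\oplus\BR^{m_3}$ satisfy
\begin{equation}\label{Blocks}
\begin{gathered}
M=\mat{M_1&0&0\\0&0&0\\0&0&0},\quad
D=\mat{D_{11}&D_{12}&D_{13}\\-D_{12}^T&D_{22}&0\\-D_{13}^T&0&0},\quad
B=\mat{B_1&B_2&B_3},\\
M_1>0,\qquad \det D_{22}\neq0,\qquad \rank\sbm{B_3\\D_{13}}=m_3.
\end{gathered}
\end{equation}
Let $F_\si$ be the function \eqref{Real}, and let $\cR$ be the set of these $\si$ for which $(A,B)$ is controllable. It is an open subset of a real vector space. By \cite[Section 5]{tHN}, an orthogonal change of basis in $\BR^m$ turns any invertible function in $\PRO_m$ into an $F_\si$, with $\si\in\cR$ for a suitable type.

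A {\em continuous inversion formula with $K$ states} is a continuous map
\begin{equation}\label{Formula}
\cR\to\BR^{K\times K}\times\BR^{K\times m}\times\BR^{m\times K},\qquad \si\mapsto(A'_\si,B'_\si,C'_\si),
\end{equation}
such that $C'_\si(zI_K-A'_\si)^{-1}B'_\si$ is the strictly proper part of $F_\si^{-1}$ for every $\si\in\cR$. We impose neither symmetry nor minimality. The polynomial part of $F_\si^{-1}$ is left out, since it is always continuous in $\si$; see \eqref{Inverse} below. Let $\kappa=\kappa(n;m_1,m_2,m_3)$ be the least $K$ for which such a formula exists.

\begin{theorem}\label{T:Main}
Let $(n;m_1,m_2,m_3)$ be a type. Set $N^*=N-1$ if $N\in\{4,8\}$ and $N^*=N$ otherwise.
\begin{itemize}
\item[(i)] If $m=1$, or $m_3=0$, or $k\leq1$, then $\kappa=k$.
\item[(ii)] If $m\geq2$, $m_3\geq1$ and $k\geq2$, then
\[
\min\{N^*,2k-1\}\leq\kappa\leq N^*.
\]
In particular, $\kappa=N^*$ whenever $m\geq2$ and $0<m_3<N/2$.
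\end{itemize}
The upper bounds are attained by real analytic formulas in which $A'_\si$ is skew-symmetric and $C'_\si$ is the transpose of $B'_\si$.
\end{theorem}

In case (ii) we have $2k-1>k$, so $\kappa=k$ holds exactly when $N^*=k$. This gives the following classification.

\begin{corollary}\label{C:Minimal}
A continuous inversion formula that yields minimal realizations exists if and only if $m=1$, or $m_3=0$, or $k\leq1$, or $m_3=1$ and $N\in\{4,8\}$.
\end{corollary}

\begin{remark}\label{R:Descriptor}
The minimal descriptor realization of $F^{-1}$ in \cite[Proposition 5.4]{tHN} is real analytic on $\cR$ for every type, if one takes $K_1=M_1^{1/2}$ and $\Xi=I$ there. On the other hand, the first block of a minimal descriptor realization in Weierstrass form is a minimal realization of the strictly proper part. Hence the passage to the Weierstrass form in \cite[Theorem 5.5]{tHN} cannot be made continuous outside the cases of Corollary \ref{C:Minimal}.
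\end{remark}

We need the formula of \cite[Theorem 5.6]{tHN} in a condensed form. For $\si$ as in \eqref{Blocks}, put $L=M_1^{-1/2}$ and define the following matrices with $N$ rows:
\begin{equation}\label{A0}
A_0=\mat{A&B_1L\\-LB_1^T&-LD_{11}L},\quad
G_1=\mat{0\\L},\quad G_2=\mat{B_2\\-LD_{12}},\quad \wtilB=\mat{B_3\\-LD_{13}}.
\end{equation}
Then $\wtilB$ has full column rank. Further set
\begin{gather*}
\wtilA=A_0-G_2D_{22}^{-1}G_2^T,\qquad G=\mat{G_1&G_2D_{22}^{-1}},\qquad D_0=\diag(0_{m_1},D_{22}^{-1}),\\
\Phi=\wtilB^T\wtilB,\qquad Z=\wtilB\Phi^{-1},\qquad W=\mat{G&\wtilA Z}.
\end{gather*}
All these matrices are real analytic in $\si$, and $\wtilA$ is skew-symmetric. We include a proof of the next lemma because we use its last assertion in both directions.

\begin{lemma}\label{L:Inverse}
Let $\si$ satisfy \eqref{Blocks}, and let $\Ga\in V_{N,k}$ have range $\kr\wtilB^T$. Put $A_\inv=\Ga^T\wtilA\Ga$ and $B_\inv=\Ga^TW$. Then
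\begin{equation}\label{Inverse}
F_\si(z)^{-1}=z\mat{0&0\\0&\Phi^{-1}}+\mat{D_0&G^TZ\\-Z^TG&-Z^T\wtilA Z}+B_\inv^T(zI_k-A_\inv)^{-1}B_\inv.
\end{equation}
If one of the pairs $(A,B)$, $(\wtilA,[\,G\ \ \wtilB\,])$ and $(A_\inv,B_\inv)$ is controllable, then all three are.
\end{lemma}

\begin{proof}[\bf Proof]
Take $z$ off the imaginary axis, let $y=F_\si(z)u$, and split $u$ and $y$ into three parts as in \eqref{Blocks}. With $\xi=\sbm{(zI-A)^{-1}Bu\\ L^{-1}u_1}$ we have $u_1=G_1^T\xi$ and
\[
z\xi=A_0\xi+G_1y_1+G_2u_2+\wtilB u_3,\qquad y_2=G_2^T\xi+D_{22}u_2,\qquad y_3=\wtilB^T\xi.
\]
Solve the second equation for $u_2$, and write $u'=\sbm{u_1\\u_2}$, $y'=\sbm{y_1\\y_2}$. This gives
\[
z\xi=\wtilA\xi+Gy'+\wtilB u_3,\qquad u'=G^T\xi+D_0y',\qquad \xi=\Ga\eta+Zy_3,
\]
where $\eta=\Ga^T\xi$. Multiplying the first equation by $\Ga^T$ and by $Z^T$ we find
\[
z\eta=A_\inv\eta+B_\inv y,\qquad
u_3=z\Phi^{-1}y_3-Z^TGy'-Z^T\wtilA Zy_3+(\wtilA Z)^T\Ga\eta.
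\]
Together with $u'=D_0y'+G^TZy_3+G^T\Ga\eta$ this proves \eqref{Inverse}.

For controllability we use \eqref{Contr}. The subspaces of $\kr G^T\cap\kr\wtilB^T$ are the spaces $\cU\oplus\{0\}$ with $\cU\subset\kr B_2^T\cap\kr B_3^T$. On such a space $\wtilA$ acts by $(x,0)\mapsto(Ax,-LB_1^Tx)$. So it is $\wtilA$-invariant if and only if $\cU$ is an $A$-invariant subspace of $\kr B^T$. The same subspaces can be written as $\Ga\cU'$ with $\cU'\subset\kr G^T\Ga$. Such a space is $\wtilA$-invariant if and only if $Z^T\wtilA\Ga\cU'=\{0\}$ and $A_\inv\cU'\subset\cU'$, that is, if and only if $\cU'$ is an $A_\inv$-invariant subspace of $\kr B_\inv^T$.
\end{proof}

\begin{proof}[\bf Proof of the upper bounds in Theorem \ref{T:Main}]
The projection $\Pi=\Ga\Ga^T=I_N-Z\wtilB^T$ is real analytic in $\si$. Suppose that $\La:\cR\to V_{N,K}$ is real analytic and that $\im\La\supset\kr\wtilB^T$ for every $\si$. Define
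\[
A'=\La^T\Pi\wtilA\Pi\La,\qquad B'=\La^T\Pi W,\qquad C'=B'^T.
\]
The matrix $X=\La^T\Ga$ is an isometry, and $A'=XA_\inv X^T$, $B'=XB_\inv$. Thus $C'A'^jB'=B_\inv^TA_\inv^jB_\inv$ for all $j\geq0$, and we have a formula with $K$ states of the required kind. It remains to choose $\La$.

The choice $\La=I_N$ gives $\kappa\leq N$, which covers $m_3=0$. If $k=0$, no states are needed. If $k=1$, let $\La$ be the unit vector in $\kr\wtilB^T$ with $\det[\,\La\ \ \wtilB\,]>0$. If $m=1$, the vectors $(\Pi\wtilA)^j\Pi W=\Ga A_\inv^jB_\inv$, $0\leq j<k$, form a basis of $\kr\wtilB^T$, and the Gram--Schmidt process turns them into a $\La$ with $k$ columns.

Finally, let $N\in\{4,8\}$ and $m_3\geq1$. Identify $\BR^N$ with the quaternions or the octonions, with imaginary units $\iota_1,\ldots,\iota_{N-1}$. Let $b$ be the first column of $\wtilB$, scaled to length one. Then $\iota_1b,\ldots,\iota_{N-1}b$ is an orthonormal basis of $b^\perp\supset\kr\wtilB^T$, and we take these vectors as the columns of $\La$.
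\end{proof}

\section{Equivariant maps}\label{S:Equi}

The lower bounds rest on the following result, to which this section is devoted.

\begin{theorem}\label{T:Equi}
Let $m\geq2$, $k<N<2k$, $N-k\leq m$ and $N\notin\{4,8\}$. Then there is no continuous map $\Theta:O(N)\times\cC_{k,m}\to V_{N-1,k}$ with
\begin{equation}\label{Equi}
\Theta(Ug,c\cdot g)=\Theta(U,c)\,g,\qquad U\in O(N),\ c\in\cC_{k,m},\ g\in O(k).
\end{equation}
\end{theorem}

For $m=1$ such a map exists and can be taken independent of $U$, since a controllable pair with one input determines an orthonormal basis. The next lemma limits what a pair with several inputs can contribute.

\begin{lemma}\label{L:Homotopy}
Let $m\geq2$, and let $d$ be even with $2\leq d\leq\min\{k,m+1\}$. Then there is a $c\in\cC_{k,m}$ such that the map
\[
\RP^{d-1}\to\cC_{k,m},\qquad \ell\mapsto c\cdot r_\ell,
\]
is homotopic to a map that factors through $\CP^{d/2-1}$. In particular, it induces zero on $H^{d-1}$.
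\end{lemma}

\begin{proof}[\bf Proof]
First let $k=d$. With $J_0=\sbm{0&1\\-1&0}$ define the $d\times d$ matrices
\[
J=\diag(J_0,\ldots,J_0),\qquad S=\diag\big(J_0,2J_0,\ldots,\tfrac d2J_0\big).
\]
An invertible skew-symmetric matrix has no invariant line in $\BR^d$. So by \eqref{Contr},
\begin{equation}\label{Corank}
(S',T')\in\cC_{d,m}\quad\mbox{if $S'=-S'^T$ is invertible and $\rank T'\geq d-1$.}
\end{equation}
If $d=2$, choose $T\in\BR^{2\times m}$ of rank $2$, which is possible as $m\geq2$. If $d\geq4$, put $v=e_1+e_3$ and choose $T\in\BR^{d\times m}$ with $\kr T^T=\BR v$, which is possible as $m\geq d-1$. In the latter case $v$, $Sv=-e_2-2e_4$ and $S^2v=-e_1-4e_3$ are linearly independent. Set $c=(S,T)$.

We claim that $(S,(I-\tau\Pi_\ell)T)$ is controllable for all $\ell$ and all $\tau\in[0,2]$. This follows from \eqref{Corank} unless $d\geq4$ and $\tau=1$. In that case $\kr T^T(I-\Pi_\ell)\subset\ell+\BR v$. A nonzero $S$-invariant subspace of $\ell+\BR v$ is not a line, so it is a plane containing $v$. This contradicts the independence of $v,Sv,S^2v$, and the claim follows.

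Consequently,
\[
\big(r_\ell Sr_\ell,\ r_\ell(I-\tau\Pi_\ell)T\big),\qquad 0\leq\tau\leq2,
\]
is a homotopy in $\cC_{d,m}$ from $\ell\mapsto c\cdot r_\ell$ to $\ell\mapsto(r_\ell Sr_\ell,T)$. By \eqref{Corank} we may continue it with
\[
\big(r_\ell((1-\tau)S+\tau J)r_\ell,\ T\big),\qquad 0\leq\tau\leq1,
\]
and arrive at $\ell\mapsto(r_\ell Jr_\ell,T)$. The matrix $r_\ell Jr_\ell$ equals $-J$ on the plane $\ell+J\ell$ and $J$ on its orthogonal complement. It therefore depends only on this plane, which is a complex line for the complex structure $J$. So the last map factors through $\CP^{d/2-1}$, a manifold of dimension $d-2$.

If $k>d$, fix $(S_0,T_0)\in\cC_{k-d,m}$ with $\|S_0\|<1$, and replace every pair $(S',T')$ above by $\big(\diag(S',S_0),\sbm{T'\\T_0}\big)$. All eigenvalues of the matrices $S'$ that occur have modulus at least one. Hence $S'$ and $S_0$ have disjoint spectra, and the enlarged pairs are controllable by the Hautus test.
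\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Equi}]
Suppose that $\Theta$ exists. Put $p=N-k$, so that $1\leq p\leq\min\{k-1,m\}$ and $2p\leq N-1$. The classes $x_i\in H^i(V_{N-1,k})$ are defined for $i\geq i_0:=\max\{p-1,1\}$. Let $d$ be the even one of $p$ and $p+1$, and take $c$ as in Lemma \ref{L:Homotopy}. Define
\[
f:\RP^{N-1}\to V_{N-1,k},\qquad f(\ell)=\Theta(r_\ell,c),
\]
and define $\ep_i\in\BZ/2$ by $f^*x_i=\ep_it^i$ for $i_0\leq i\leq N-1$. Since $x_{N-1}=0$, we have $\ep_{N-1}=0$.

\smallskip
{\em Step 1: $\ep_{d-1}=1$.} Note that $i_0\leq d-1\leq p$. For $\ell\in\RP^{d-1}$ the reflection $r_\ell$ lies in $O(k)$, and $r_\ell^2=I$. So \eqref{Equi} gives
\[
f(\ell)=\Theta(I_N,c\cdot r_\ell)\,r_\ell,\qquad \ell\in\RP^{d-1}.
\]
The first factor pulls $x_{d-1}$ back to zero by Lemma \ref{L:Homotopy}, and the second pulls it back to $t^{d-1}$ by (S2). By \eqref{Add}, the restriction of $f^*x_{d-1}$ to $\RP^{d-1}$ is $t^{d-1}\neq0$.

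\smallskip
{\em Step 2: $N$ is a power of two.} By (S3) we have $\ep_{i+j}=\ep_i$ whenever $i\geq i_0$, $i+j\leq N-1$ and $\binom ij$ is odd. We use two instances:
\begin{itemize}
\item[(a)] $\ep_{2i}=\ep_i$ if $i\geq i_0$ and $2i\leq N-1$;
\item[(b)] if $2^b-1\geq i_0$, then $\ep_i$ is constant for $2^b-1\leq i\leq\min\{2^{b+1}-2,N-1\}$.
\end{itemize}
Let $b\geq1$ satisfy $2^{b-1}\leq d-1\leq2^b-1$. Then $2^b\leq2(d-1)\leq\min\{2^{b+1}-2,N-1\}$, so Step 1, (a) and (b) give $\ep_{2^b}=1$. Let $2^s$ be the largest power of two not exceeding $N-1$. Then $s\geq b$, and repeated use of (a) gives $\ep_{2^s}=1$. By (b),
\[
\ep_i=1\quad\mbox{for}\quad 2^s-1\leq i\leq\min\{2^{s+1}-2,N-1\}.
\]
As $\ep_{N-1}=0$, this forces $N=2^{s+1}$. Since $s\geq1$ and $N\notin\{4,8\}$, we have $N\geq16$.

\smallskip
{\em Step 3: the contradiction.} Put $a=N/2-2\geq6$. From $p\leq N/2-1$ we get $a\geq i_0$. Step 2 gives $\ep_{a+1}=1$ and, with (a), also $\ep_a=\ep_{N-4}=1$. Compose $f$ with the projection $V_{N-1,k}\to V_{N-1,N-1-a}$ and with a stable retraction as in (S5). This yields a stable map
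\[
h:\RP^{N-1}\to P_a^{N-2}.
\]
A retraction is injective in cohomology, and by (S4) the only nonzero classes of $V_{N-1,N-1-a}$ in degrees $a$ and $a+1$ are $x_a$ and $x_{a+1}$. Hence $h^*t^a=t^a$ and $h^*t^{a+1}=t^{a+1}$. Since $a+1=2^s-1$, we have $\Sq^jt^{a+1}=t^{a+1+j}$ for $0\leq j\leq a+1$. Stable maps commute with Steenrod squares, so $h^*t^i=t^i$ for all $a\leq i\leq N-2$.

The space $P_a^{N-2}$ is $(a-1)$-connected, so $h$ is null-homotopic on $\RP^{a-1}$ and factors through a stable map $P_a^{N-1}\to P_a^{N-2}$. The restriction $h_0$ of this map to $P_a^{N-2}$ is an isomorphism in cohomology modulo $2$. It is therefore an isomorphism on stable homotopy groups localized at $2$. Let $\alpha$ be the stable class of the attaching map of the top cell of $P_a^{N-1}$. Since $h_0$ extends over that cell, $h_0\alpha=0$, and so $\alpha$ has odd order.

On the other hand, $N$ is even, so the composite $S^{N-1}\to\RP^{N-1}\to P_a^{N-1}$ of the double covering and the quotient map has degree $\pm2$ on the top cell. The exact stable homotopy sequence of the pair $(P_a^{N-1},P_a^{N-2})$ then gives $2\alpha=0$. Hence $\alpha=0$, and (S6) yields $N/2+2\leq\rho(N)$. This fails for $N=16$, since $\rho(16)=9$. It also fails for $N=2^u$ with $u\geq5$, since $\rho(2^u)\leq2u+2$.
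\end{proof}

\section{States that cannot be removed}\label{S:Lower}

We now turn a formula with few states into a map of the kind that Theorem \ref{T:Equi} excludes. The first step is a family of test data.

\begin{lemma}\label{L:Family}
For every type with $k\geq1$ there is a continuous map $\si:O(N)\times\cC_{k,m}\to\cR$ such that $\si(Ug,c\cdot g)=\si(U,c)$ for all $g\in O(k)$, and such that the matrix $\wtilB$ of $\si(U,c)$ consists of the last $m_3$ columns of $U$.
\end{lemma}

\begin{proof}[\bf Proof]
Suppose first that $m_3=m$. Then $N=n$, $M=D=0$, $\wtilA=A$ and $\wtilB=B$. For $c=(S,T)$ put
\[
A=U\mat{S&T\\-T^T&0}U^T,\qquad B=U\mat{0\\I_m}.
\]
These matrices do not change when $(U,c)$ is replaced by $(Ug,c\cdot g)$. If $\Ga$ consists of the first $k$ columns of $U$, then $(A_\inv,B_\inv)=(S,T)$. So $(A,B)$ is controllable by Lemma \ref{L:Inverse}.

Now suppose that $m_3<m$. Take $M_1=I$ and fix an invertible skew-symmetric $D_{22}$. By \eqref{A0}, prescribing the other blocks of $\si$ amounts to prescribing $G_2$, $\wtilB$ and a skew-symmetric $A_0$, or equivalently $G_2$, $\wtilB$ and a skew-symmetric $\wtilA$. Let $\wtilA$ be tridiagonal with ones on the superdiagonal, and let $\wtilB$ consist of the last $m_3$ columns of $U$. Take $G_2=0$ if $m_1\geq1$. If $m_1=0$, then $m_2\geq2$, and we take $G_2=[\,e_N\ \ 0\ \cdots\ 0\,]$. In both cases $\im G$ contains $e_N$, which is a cyclic vector for $\wtilA$. Thus $\si\in\cR$ by Lemma \ref{L:Inverse}. The invariance holds because $\si$ depends only on the last $m_3$ columns of $U$.
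\end{proof}

Let \eqref{Formula} be any continuous map, not necessarily an inversion formula. We compare it with the true inverse through the block Hankel matrices
\[
H_\si=\big[B_\inv^TA_\inv^{i+j}B_\inv\big]_{i,j=0}^{k-1},\qquad
H'_\si=\big[C'_\si (A'_\si)^{i+j}B'_\si\big]_{i,j=0}^{k-1}.
\]
The blocks of $H_\si$ are Laurent coefficients of $F_\si^{-1}$ at infinity, so they do not depend on $\Ga$. By minimality, $\rank H_\si=k$.

\begin{theorem}\label{T:Robust}
Let $m\geq2$, $m_3\geq1$, $k\geq2$ and $K<\min\{N^*,2k-1\}$. For every continuous map \eqref{Formula} there are a $\si\in\cR$ and a nonzero vector $w\perp\kr H_\si$ with $H'_\si w=0$. In particular, the spectral norm of $H_\si-H'_\si$ is at least the smallest nonzero singular value of $H_\si$.
\end{theorem}

\begin{proof}[\bf Proof]
The second assertion follows from the first. If $K<k$, the first holds for every $\si$, because $\rank H'_\si\leq K<\rank H_\si$. So let $K\geq k$, and put $N_0=\min\{N^*,2k-1\}$. Then
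\begin{equation}\label{N0}
k<N_0<2k,\qquad N_0-k\leq m_3\leq m,\qquad N_0\notin\{4,8\}.
\end{equation}
Bordering $A'_\si$, $B'_\si$ and $C'_\si$ with zeros, we may assume that $K=N_0-1$. Suppose that no $\si$ and $w$ as in the theorem exist.

Given $(U,c)\in O(N)\times\cC_{k,m}$, let $\si=\si(U,c)$ be as in Lemma \ref{L:Family}. Form $A_\inv$ and $B_\inv$ with $\Ga$ equal to the first $k$ columns of $U$, and set
\begin{align*}
R&=\mat{B_\inv&A_\inv B_\inv&\cdots&A_\inv^{k-1}B_\inv},\\
R'&=\mat{B'_\si&A'_\si B'_\si&\cdots&(A'_\si)^{k-1}B'_\si},\qquad \Psi(U,c)=R'R^T\in\BR^{K\times k}.
\end{align*}
Then $\Psi$ is continuous. Replacing $(U,c)$ by $(Ug,c\cdot g)$ leaves $\si$, and hence $R'$, unchanged. It replaces $\Ga$ by $\Ga g$, and hence $R$ by $g^TR$. Therefore $\Psi(Ug,c\cdot g)=\Psi(U,c)g$.

Next, $\Psi(U,c)$ has full column rank. Indeed, $H_\si=QR$ and $H'_\si=Q'R'$, where $Q$ and $Q'$ are the observability matrices with $k$ block rows. Both $Q$ and $R^T$ are injective, so $(\kr H_\si)^\perp=\im R^T$. If $\Psi(U,c)\eta=0$ with $\eta\neq0$, then $w=R^T\eta$ is nonzero and orthogonal to $\kr H_\si$, and $H'_\si w=0$. This was excluded.

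It follows that $\Theta=\Psi(\Psi^T\Psi)^{-1/2}$ is a continuous map into $V_{N_0-1,k}$ that satisfies \eqref{Equi}. By \eqref{N0}, its restriction to $O(N_0)\times\cC_{k,m}$ contradicts Theorem \ref{T:Equi}.
\end{proof}

\begin{proof}[\bf Proof of the lower bounds in Theorem \ref{T:Main}]
We may assume $k\geq1$, so that $\cR$ is nonempty by Lemma \ref{L:Family}. An inversion formula satisfies $H'_\si=H_\si$ for all $\si$. Comparing ranks gives $\kappa\geq k$, which completes (i). In case (ii), Theorem \ref{T:Robust} gives $\kappa\geq\min\{N^*,2k-1\}$. Finally, $0<m_3<N/2$ implies $k\geq2$ and $2k-1\geq N$, so the two bounds in (ii) then coincide.
\end{proof}

\begin{remark}\label{R:Open}
Theorem \ref{T:Main} leaves the value of $\kappa$ open only when $2\leq k\leq m_3$ and $(N,k)$ is not $(4,2)$ or $(8,4)$. Such types have $N\leq2m$, so there are finitely many for each $m$. We do not know whether $\kappa=N^*$ holds for them.
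\end{remark}

We close with the two-port case, where the obstruction can be seen in a small family.

\begin{example}\label{E:TwoPort}
Take the type $(2;1,0,1)$, so that $N=3$ and $k=2$. For a unit vector $b=(b_1,b_2,b_3)\in\BR^3$ let
\[
M=\mat{1&0\\0&0},\quad D=\mat{0&-b_3\\b_3&0},\quad A=\mat{0&1\\-1&0},\quad B=\mat{0&b_1\\1&b_2}.
\]
This is a minimal realization, affine in $b$, of
\[
F_b(z)=\mat{z&-b_3\\b_3&0}+\frac1{z^2+1}\mat{z&b_2z-b_1\\b_2z+b_1&(b_1^2+b_2^2)z}.
\]
Here $\wtilB=b$ and $\wtilA=\sbm{0&1&0\\-1&0&1\\0&-1&0}$. The state space of $F_b^{-1}$ is the tangent plane $b^\perp$ of the unit sphere, and the finite zeros of $F_b$ are $\pm i(b_1+b_3)$. Each $F_b^{-1}$ can thus be realized with two states. If this could be done continuously in $b$, then the maps $R'R^T\Ga^T$, in the notation of the proof of Theorem \ref{T:Robust}, would identify the planes $b^\perp$ continuously with $\BR^2$. The hairy ball theorem forbids this, so three states are needed.

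For strictly proper two-ports, which have type $(n;0,0,2)$, Theorem \ref{T:Main} gives all values:
\[
\begin{array}{c|cccccccc}
n&2&3&4&5&6&7&8&n\geq9\\ \hline
\mbox{minimal number of states $k$}&0&1&2&3&4&5&6&n-2\\
\mbox{number $\kappa$ needed for continuity}&0&1&3&5&6&7&7&n
\end{array}
\]
\end{example}

\end{document}
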